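# Sharp Spectral Conditions for Unbounded Markov Dynamic Programming and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether finiteness of the value function of a savings problem with many goods can be verified from the primitives. Suppose that shocks follow a finite Markov chain, the discount matrix has spectral radius below one, the technology has free disposal and nonincreasing returns, and utility grows at the exact order $|c|^{1-\gamma}$ with $0<\gamma<1$. Then three properties are equivalent: the value function is finite, the Bellman operator is a weighted supremum norm contraction, and a growth rate $\lambda$ is below one. Without any irreducibility, positivity or convexity of the technology, $\lambda$ is the limit from above and from below of spectral radii of explicit finite matrices. It is therefore computable from rational semialgebraic data. For $\gamma>1$ no comparable theory exists: every algorithmically verifiable sufficient condition misses some Cobb–Douglas economy with eleven goods whose value is finite by an arbitrarily wide margin.

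**Keywords:** Dynamic programming, Gelfand formula, multi-sector growth, spectral radius, undecidability, weighted supremum norm.

## 1 Introduction

With bounded rewards, discounting makes the Bellman operator a contraction [5]. With unbounded rewards, discounting must also outpace growth. The usual way to express this requirement is to choose a weight function and restrict its expected growth rate [14, 22].

Toda [21] uses the Perov contraction theorem to state the restriction as $\rho(B)<1$, where $B$ is a finite nonnegative matrix and $\rho$ denotes the spectral radius. He shows that this condition is almost necessary in a savings problem with one asset, no income, and constant relative risk aversion $0<\gamma<1$. Peng, Stachurski and Yeh [18] replace $B$ by a nonlinear operator, and they prove necessity for models with finitely many states and actions and positive rewards. For deterministic economies, Alvarez and Stokey [2] give sufficient conditions under homogeneity, and Freni, Gozzi and Salvadori [10] give an almost necessary condition for linear models in continuous time.

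These results leave a gap when there are both shocks and several stocks, such as illiquid assets or sectoral capital. The composition of wealth then moves randomly, some stocks may become negligible and later recover, and there is no obvious weight function. If a trial weight fails, we cannot tell whether the weight or the model is at fault. Is there a verifiable condition that is sufficient and almost necessary for such models in general?

This paper shows that the answer depends on risk aversion.

Suppose first that utility is of order $|c|^{1-\gamma}$ with $0<\gamma<1$, and that the discount matrix has spectral radius below one. For any technology with free disposal and nonincreasing returns, I define a growth rate $\lambda$ and show that the value function is finite if and only if $\lambda<1$ (Theorem 3.1). Rounding the composition of wealth down or up to a grid of mesh $1/m$ produces finite nonnegative matrices, whose largest spectral radii satisfy
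$$\underline\lambda_m\le\lambda\le\overline\lambda_m,\qquad \overline\lambda_m-\underline\lambda_m\to0$$
(Theorem 2.3). Thus a finite grid certifies that the value is finite whenever it is, and a single matrix certifies that it is infinite whenever $\lambda>1$. No algorithm can also handle the remaining case $\lambda=1$ (Proposition 4.5).

Suppose next that $\gamma>1$. I construct concave Cobb–Douglas economies with eleven goods and eight i.i.d. shocks. Each has either a finite value even for huge discount factors, or the value $-\infty$ even for tiny ones. No verifiable sufficient condition covers all economies of the first kind (Theorem 4.2 and Corollary 4.4).

The closest mathematical antecedent of the positive result is the Berger–Wang formula [4]. Its extension to order-preserving homogeneous maps was studied in [8] and proved for polyhedral cones by Lins and Peperko [13]. That formula concerns the fastest deterministic trajectory, whereas $\lambda$ is an expectation optimized over nonanticipating plans. For linear maps without control, continuity and computability of the corresponding rate are due to Feng and Shmerkin [9] and Morris [17]. Related growth rates of games can be approximated under a positivity condition [1]. The negative result builds on undecidability theorems for probabilistic automata [11, 19], which have earlier been applied to matrix products [7] and to control with unobserved states [16]. Here the state is fully observed and the problem is concave.

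## 2 Growth rate of a stochastic technology

Inequalities between vectors are entrywise, and $x\gg0$ means that all entries are positive. Let $|x|=\max_i|x_i|$ and $S=\{x\in\mathbb R^n_+:|x|=1\}$. We write $\mathbf 1$ for a vector of ones and $\mathbf 1_I$ for the indicator vector of a set $I$.

We use three facts about a nonnegative matrix $B$ [12, Ch. 8]. The number $\rho(B)$ is an eigenvalue with a nonnegative eigenvector. If $Bh\ge\mu h$ with $0\ne h\ge0$, then $\rho(B)\ge\mu$. If $Bh\le\mu h$ with $h\gg0$, then $\rho(B)\le\mu$.

### 2.1 Technologies

There are $n$ goods and a finite set $\mathsf Z$ of shocks. Investing $k\in\mathbb R^n_+$ under shock $z$ allows the agent to choose $y=(y(z'))_{z'\in\mathsf Z}$ from a set $\Gamma(k,z)\subset(\mathbb R^n_+)^{\mathsf Z}$. The bundle $y(z')$ is delivered if the next shock is $z'$. We call $\Gamma$ a *technology* if the following conditions hold.

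- **(a)** (Regularity) $\Gamma$ has nonempty compact values and a closed graph.
- **(b)** (Free disposal) If $y\in\Gamma(k,z)$, $k\le k'$ and $0\le y'\le y$, then $y'\in\Gamma(k',z)$.
- **(c)** (Nonincreasing returns) $s\Gamma(k,z)\subset\Gamma(sk,z)$ for $0\le s\le1$.

Given (a) and (b), condition (c) holds whenever each $\Gamma(\cdot,z)$ has a convex graph. A technology has *constant returns* if $\Gamma(sk,z)=s\Gamma(k,z)$ for all $s\ge0$.

We repeatedly use the following property of nonnegative vectors:
$$k_j\to k\ \text{ and }\ 0<s<1\quad\Longrightarrow\quad k_j\ge sk\ \text{ for all large } j.\tag{2.1}$$
By (2.1), (b) and (c), a technology is lower hemicontinuous. It is locally bounded by (b) and has a closed graph, so it is continuous.

For the rest of this section, fix a constant returns technology $F$, a nonnegative matrix $K=(K(z,z'))$, and $p>0$. Let $\mathcal H$ be the set of functions $\phi:\mathbb R^n_+\times\mathsf Z\to\mathbb R_+$ that are homogeneous of degree $p$ in $x$ and bounded on $S\times\mathsf Z$. Define $L:\mathcal H\to\mathcal H$ by
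$$(L\phi)(x,z)=\sup_{y\in F(x,z)}\sum_{z'}K(z,z')\,\phi(y(z'),z').$$
The operator $L$ is monotone, positively homogeneous and countably subadditive. It preserves continuity by the maximum theorem. By free disposal, $L\phi$ is increasing in $x$ even if $\phi$ is not.

Put $\phi_0(x,z)=|x|^p$, $\phi_t=L^t\phi_0$ and $M_t=\max_z\phi_t(\mathbf 1,z)$. Since $x\le|x|\mathbf 1$, we have $\phi_t\le M_t\phi_0$, and hence $M_{s+t}\le M_sM_t$. We may therefore define the *growth rate*
$$\lambda=\lim_{t\to\infty}M_t^{1/t}=\inf_{t\ge1}M_t^{1/t}.\tag{2.2}$$

The next lemma is standard; compare [18, Lemma 3.6].

**Lemma 2.1.** *The following statements are true.*

1. *If $\mu>\lambda$, there is a continuous $\phi\in\mathcal H$ with $\phi\ge\phi_0$ and $L\phi\le\mu\phi$.*
2. *If $\phi\in\mathcal H$, $\phi\ge\delta\phi_0$ for some $\delta>0$, and $L\phi\le\mu\phi$, then $\lambda\le\mu$.*
3. *If $0\ne\phi\in\mathcal H$ and $L\phi\ge\mu\phi$ with $\mu\ge0$, then $\lambda\ge\mu$.*

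*Proof.* For part 1, the series $\phi=\sum_{t\ge0}\mu^{-t}\phi_t$ converges uniformly on bounded sets, and $L\phi\le\sum_t\mu^{-t}\phi_{t+1}\le\mu\phi$. For the other parts, choose $C$ with $\phi\le C\phi_0$. Part 2 follows from $\delta\phi_t\le L^t\phi\le C\mu^t\phi_0$, and part 3 from $\mu^t\phi\le L^t\phi\le CM_t\phi_0$. ∎

### 2.2 A Gelfand formula from below

Formula (2.2) gives only upper bounds at finite horizons, because fast growth may come from running down a stock that cannot be replaced. To obtain lower bounds, we count only output that reproduces the initial position. For nonempty $I\subset\{1,\dots,n\}$ and $\bar z\in\mathsf Z$, let
$$\psi_{I,\bar z}(x,z)=1\{z=\bar z\}\,\Big(\min_{i\in I}x_i\Big)^p .$$

**Proposition 2.2.** *If $0<\mu<\lambda$, there exist $I$, $\bar z$ and $\tau\ge1$ such that $(L^\tau\psi_{I,\bar z})(\mathbf 1_I,\bar z)\ge\mu^\tau$.*

The first step of the proof uses the entropy representation of risk-sensitive control, as in [3]. We then apply recurrence to find a set of goods that reproduces itself.

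*Proof.* Let $\Omega$ be the set of $\omega=(x,z,s,d,q)$ such that $(x,z)\in S\times\mathsf Z$, $s\in\mathbb R_+^{\mathsf Z}$, $d\in S^{\mathsf Z}$, $(s(z')d(z'))_{z'}\in F(x,z)$, and $q$ is a probability vector on $\mathsf Z$. Thus $s$ and $d$ record the size and the composition of output. The set $\Omega$ is compact. The function
$$J(\omega)=\sum_{z':\,q(z')>0}q(z')\log\frac{K(z,z')s(z')^p}{q(z')}\in[-\infty,\infty)$$
is upper semicontinuous and bounded above.

*Step 1: a stationary measure.* Fix $N\ge1$. Let $x_0=\mathbf 1$ and choose $z_0$ with $\phi_N(\mathbf 1,z_0)=M_N\ge\lambda^N>0$. Given $(x_t,z_t)$ with $t<N$ and $\phi_{N-t}(x_t,z_t)>0$, choose $(s_t,d_t)$ attaining the supremum in $(L\phi_{N-t-1})(x_t,z_t)$, and set
$$q_t(z')=\frac{K(z_t,z')\,s_t(z')^p\,\phi_{N-t-1}(d_t(z'),z')}{\phi_{N-t}(x_t,z_t)}.$$
Draw $z_{t+1}$ from $q_t$ and let $x_{t+1}=d_t(z_{t+1})$. Then $\phi_{N-t-1}(x_{t+1},z_{t+1})>0$ almost surely, and
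$$J(\omega_t)=\log\phi_{N-t}(x_t,z_t)-\mathbb E_t\log\phi_{N-t-1}(x_{t+1},z_{t+1}).$$
Since $\phi_0=1$ on $S\times\mathsf Z$, summing gives $\mathbb E\sum_{t<N}J(\omega_t)=\log M_N\ge N\log\lambda$.

Let $\mathsf m_N$ be the average of the laws of $\omega_0,\dots,\omega_{N-1}$, and let $\mathsf m$ be a weak limit point as $N\to\infty$. Upper semicontinuity gives $\int J\,\mathrm d\mathsf m\ge\log\lambda$. Moreover, for every continuous $f$ on $S\times\mathsf Z$,
$$\int f(x,z)\,\mathrm d\mathsf m=\int\sum_{z'}q(z')f(d(z'),z')\,\mathrm d\mathsf m,\tag{2.3}$$
because the two integrals under $\mathsf m_N$ differ by at most $2\max|f|/N$.

Now define a new process. Draw $\omega_0$ from $\mathsf m$. Given $\omega_t$, draw $z_{t+1}$ from $q_t$, set $x_{t+1}=d_t(z_{t+1})$, and draw $\omega_{t+1}$ from the conditional law of $\mathsf m$ given $(x,z)=(x_{t+1},z_{t+1})$. By (2.3), this Markov chain is stationary.

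*Step 2: recurrence.* Put
$$\ell_t=\log\frac{K(z_t,z_{t+1})\,s_t(z_{t+1})^p}{q_t(z_{t+1})},\qquad \Sigma_t=\ell_0+\dots+\ell_{t-1}.$$
We have $\mathbb Ee^{\ell_0}<\infty$ and $\mathbb E\ell_0=\int J\,\mathrm d\mathsf m\ge\log\lambda$, so $\ell_0$ is integrable. By Birkhoff's theorem, $\Sigma_t/t$ converges almost surely to a limit $\bar\ell$ with $\mathbb E\bar\ell\ge\log\lambda$. Fix $\mu'\in(\mu,\lambda)$. Then $\bar\ell>\log\mu'$ with positive probability.

The space $S\times\mathsf Z$ is a countable union of sets of the form
$$D=\{x\in S:\ x_i\ge\delta\text{ for }i\in I,\ x_i=0\text{ for }i\notin I\}\times\{\bar z\},\qquad\delta>0.$$
Hence we can choose $I,\bar z,\delta$ so that the event $E=\{\bar\ell>\log\mu',\ (x_0,z_0)\in D\}$ has probability $a>0$.

Let $\Theta$ be the shift and $\mathcal I$ its invariant $\sigma$-field. By the ergodic theorem, the Cesàro averages of $\Pr(E\cap\Theta^{-t}E)$ converge to $\mathbb E[\Pr(E\mid\mathcal I)^2]\ge a^2$. Also $\Pr(E\cap\{\Sigma_t<t\log\mu'\})\to0$. Therefore, for infinitely many $t$,
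$$\Pr\big((x_0,z_0)\in D,\ (x_t,z_t)\in D,\ \Sigma_t\ge t\log\mu'\big)\ge a^2/2.\tag{2.4}$$

*Step 3: undoing the change of measure.* For continuous $\phi\in\mathcal H$, we have
$$\mathbb E\big[e^{\ell_t}\phi(x_{t+1},z_{t+1})\mid\omega_0,\dots,\omega_t\big]\le\sum_{z'}K(z_t,z')\,\phi(s_t(z')d_t(z'),z')\le(L\phi)(x_t,z_t).$$
Write $\psi=\psi_{I,\bar z}$ and apply this inequality to $\psi,L\psi,\dots,L^{t-1}\psi$. Since $x\le\mathbf 1_I$ on $D$ and $L^t\psi$ is increasing, we obtain
$$\mathbb E\big[1_D(x_0,z_0)\,e^{\Sigma_t}\,\psi(x_t,z_t)\big]\le(L^t\psi)(\mathbf 1_I,\bar z).$$
On $D$ we have $\psi\ge\delta^p$. By (2.4), the left-hand side is at least $a^2\delta^p(\mu')^t/2$ for infinitely many $t$, and this exceeds $\mu^t$ when $t$ is large. ∎

### 2.3 Approximation by finite matrices

Let $G_m$ be the set of points of $S$ whose entries are multiples of $1/m$. For $x\in S$, let $\lfloor x\rfloor,\lceil x\rceil\in G_m$ be obtained by rounding each entry down or up. For $x\ne0$, write $\hat x=x/|x|$.

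A *selection* $\sigma$ assigns an output $y=\sigma(g,z)\in F(g,z)$ to each $(g,z)\in G_m\times\mathsf Z$. It defines a square matrix $\underline B_\sigma$ indexed by $G_m\times\mathsf Z$ as follows. For each $z'$ with $y(z')\ne0$, row $(g,z)$ has the entry
$$K(z,z')\,|y(z')|^p\quad\text{in column }(\lfloor\hat y(z')\rfloor,z').$$
All other entries are zero. Define $\overline B_\sigma$ in the same way with $\lceil\cdot\rceil$, and put
$$\underline\lambda_m=\sup_\sigma\rho(\underline B_\sigma),\qquad\overline\lambda_m=\sup_\sigma\rho(\overline B_\sigma).$$

Rounding down destroys every stock that is smaller than $1/m$ times the largest one, even if it is an essential input. The next theorem shows that this loss vanishes in the limit.

**Theorem 2.3.** *For every constant returns technology $F$, every $K\ge0$ and every $p>0$, we have $\underline\lambda_m\le\lambda\le\overline\lambda_m$ for all $m$, and both bounds converge to $\lambda$ as $m\to\infty$.*

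*Proof.* Extend a vector $h\ge0$ on $G_m\times\mathsf Z$ to functions in $\mathcal H$ by
$$\underline h(x,z)=|x|^p\,h(\lfloor\hat x\rfloor,z),\qquad\overline h(x,z)=|x|^p\,h(\lceil\hat x\rceil,z),$$
with value zero at $x=0$. On the grid, $L\underline h=\sup_\sigma\underline B_\sigma h$ and $L\overline h=\sup_\sigma\overline B_\sigma h$.

*Step 1: $\underline\lambda_m\le\lambda$.* Let $\mu=\rho(\underline B_\sigma)$ and let $h\ge0$ be a corresponding eigenvector. For $x\in S$,
$$(L\underline h)(x,z)\ge(L\underline h)(\lfloor x\rfloor,z)\ge\mu h(\lfloor x\rfloor,z)=\mu\underline h(x,z).$$
Lemma 2.1(3) gives $\mu\le\lambda$.

*Step 2: $\lambda\le\overline\lambda_m$.* We use a familiar argument for matrices with independently chosen rows; compare [6]. The closure $\mathcal B$ of $\{\overline B_\sigma\}$ is a product of compact sets of rows, and $\rho\le\overline\lambda_m$ on $\mathcal B$ by continuity. For $\epsilon>0$, Brouwer's theorem on the unit simplex gives $h\gg0$ and $\mu>0$ such that
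$$\max_{B\in\mathcal B}Bh+\epsilon\mathbf 1\mathbf 1'h=\mu h,$$
where the maximum is entrywise. A single $B_\epsilon\in\mathcal B$ attains it in all rows, so $\mu=\rho(B_\epsilon+\epsilon\mathbf 1\mathbf 1')$. For $x\in S$,
$$(L\overline h)(x,z)\le(L\overline h)(\lceil x\rceil,z)\le\mu\overline h(x,z).$$
Lemma 2.1(2) gives $\lambda\le\rho(B_\epsilon+\epsilon\mathbf 1\mathbf 1')$. Now let $\epsilon\to0$ along a sequence on which $B_\epsilon$ converges.

*Step 3: $\limsup\overline\lambda_m\le\lambda$.* Take $\mu>\lambda$ and $\phi$ from Lemma 2.1(1), and let $h$ be the restriction of $\phi$ to the grid. On $S\times\mathsf Z$, the function $\phi$ is uniformly continuous and at least one. Hence $\overline h\le(1+\epsilon_m)\phi$ with $\epsilon_m\to0$. On the grid it follows that
$$\overline B_\sigma h\le(1+\epsilon_m)L\phi\le(1+\epsilon_m)\mu h\tag{2.5}$$
for every $\sigma$. Thus $\overline\lambda_m\le(1+\epsilon_m)\mu$.

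*Step 4: $\liminf\underline\lambda_m\ge\lambda$.* We may assume $\lambda>0$. Take $\mu\in(0,\lambda)$ and $I,\bar z,\tau$ from Proposition 2.2, and put $w_j=\mu^{-j}L^j\psi_{I,\bar z}$.

We construct finite sets $X_\tau,\dots,X_0\subset S\times\mathsf Z$, starting from $X_\tau=\{(\mathbf 1_I,\bar z)\}$. For $j\ge1$ and each $(x,z)\in X_j$, choose $y\in F(x,z)$ attaining $(Lw_{j-1})(x,z)$, so that
$$\sum_{z':\,y(z')\ne0}K(z,z')\,|y(z')|^p\,w_{j-1}(\hat y(z'),z')=\mu w_j(x,z).\tag{2.6}$$
Let $X_{j-1}$ collect all the resulting pairs $(\hat y(z'),z')$. When $j=1$, free disposal allows us to take $y(\bar z)$ proportional to $\mathbf 1_I$ and $y(z')=0$ for $z'\ne\bar z$. Then $X_0\subset X_\tau$, and $w_0=1\le w_\tau$ on $X_0$.

Fix $s\in(0,1)$. By (2.1), for all large $m$ we have $\lfloor x\rfloor\ge sx$ for the finitely many $x$ appearing in these sets. Define
$$h(g,z)=\max\{w_j(x,z):1\le j\le\tau,\ (x,z)\in X_j,\ \lfloor x\rfloor=g\}.$$
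Let $\sigma(g,z)=sy$, where $y$ is the output chosen for a maximizing pair $(j,x)$. This is feasible because $sy\in F(sx,z)\subset F(g,z)$. If there is no such pair, set $h(g,z)=0$ and $\sigma(g,z)=0$.

For every $0\le j\le\tau$ and $(x,z)\in X_j$, we have $h(\lfloor x\rfloor,z)\ge w_j(x,z)$. Hence (2.6) gives $\underline B_\sigma h\ge s^p\mu h$. Since $h(\mathbf 1_I,\bar z)\ge1$, we conclude that $\underline\lambda_m\ge s^p\mu$ for all large $m$. Let $s\uparrow1$ and $\mu\uparrow\lambda$. ∎

**Corollary 2.4.** *Let $F_j$ be constant returns technologies with $F_j(k,z)\to F(k,z)$ in the Hausdorff metric for each $(k,z)$, and let $0\le K_j\to K$. Then the growth rates satisfy $\lambda_j\to\lambda$.*

*Proof.* Fix $m$, a selection $\sigma$ for $F$, and $s\in(0,1)$. By (2.1) and free disposal, $s\sigma$ is a selection for $F_j$ when $j$ is large. Its lower matrix converges to $s^p\underline B_\sigma$, so $\liminf\lambda_j\ge\underline\lambda_m$.

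Next take $\mu$ and $\phi$ as in Step 3. The operators $L_j$ of the perturbed models satisfy $L_j\phi\to L\phi$ on the finite grid, so the argument for (2.5) gives $\limsup\lambda_j\le(1+\epsilon_m)\mu$. Let $m\to\infty$ and $\mu\downarrow\lambda$. ∎

## 3 Unbounded Markov dynamic programming

### 3.1 The dynamic program

Let $\{z_t\}$ be a Markov chain on $\mathsf Z$ with transition matrix $P$, and let $\beta(z,z')\ge0$ be the discount factor. Put $K(z,z')=P(z,z')\beta(z,z')$ and $\beta_{0,t}=\prod_{j<t}\beta(z_j,z_{j+1})$. Given a technology $\Gamma$, consider the problem
$$\begin{aligned}&\text{maximize}&&\mathbb E_0\sum_{t=0}^\infty\beta_{0,t}\,u(c_t)\\&\text{subject to}&&0\le c_t\le x_t,\quad y_t\in\Gamma(x_t-c_t,z_t),\quad x_{t+1}=y_t(z_{t+1}).\end{aligned}\tag{3.1}$$
A *plan* specifies $(c_t,y_t)$ as functions of $(z_0,\dots,z_t)$. Let $v^*(x,z)$ be the supremum over plans starting from $(x,z)$. The Bellman operator is
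$$(Tv)(x,z)=\sup_{0\le c\le x,\ y\in\Gamma(x-c,z)}\Big\{u(c)+\sum_{z'}K(z,z')\,v(y(z'),z')\Big\}.$$

**Assumption 1.** We have $\rho(K)<1$. The function $u:\mathbb R^n_+\to\mathbb R$ is continuous, and there are $p=1-\gamma\in(0,1)$, $a_1,a_2>0$ and $b\ge0$ such that
$$a_1|c|^p-b\le u(c)\le a_2|c|^p+b.$$

The lower bound says that each good is valuable on its own. Under Assumption 1, lifetime utility is well defined in $(-\infty,\infty]$.

Define the *asymptotic technology*
$$F(k,z)=\bigcap_{s\ge1}s^{-1}\Gamma(sk,z).$$
The sets on the right shrink as $s$ increases, by nonincreasing returns. It follows that $F$ is a constant returns technology with $F\subset\Gamma$. Let $\lambda$, $\underline\lambda_m$ and $\overline\lambda_m$ be the quantities of Section 2 for $(F,K,p)$.

Let $\mathsf V$ be the space of continuous functions $v$ for which $v(x,z)/(1+|x|^p)$ is bounded. A *weight* is a function $\kappa\in\mathsf V$ with $\inf\kappa(x,z)/(1+|x|^p)>0$. Each weight makes $\mathsf V$ a Banach space with norm $\|v\|_\kappa=\sup|v|/\kappa$.

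### 3.2 A necessary and sufficient condition

**Theorem 3.1.** *Let $\Gamma$ be a technology and suppose that Assumption 1 holds. The following statements are equivalent.*

1. *$v^*$ is finite everywhere.*
2. *$\lambda<1$.*
3. *$\overline\lambda_m<1$ for some $m$.*
4. *$T$ is a contraction on $(\mathsf V,\|\cdot\|_\kappa)$ for some weight $\kappa$.*

*If they hold, $v^*$ is the unique fixed point of $T$ in $\mathsf V$, and a stationary optimal policy exists. If they fail, there is a $z$ such that $v^*(x,z)=\infty$ for all $x\gg0$. Finally, $\lambda>1$ if and only if $\rho(\underline B_\sigma)>1$ for some $m$ and $\sigma$.*

*Proof.* The equivalence of 2 and 3 and the last assertion follow from Theorem 2.3.

*2 implies 4.* Choose $\max\{\lambda,\rho(K)\}<\mu<\mu'<1$, and take $\phi$ from Lemma 2.1(1). We claim that for some $b_0>0$,
$$\sum_{z'}K(z,z')\,\phi(y(z'),z')\le\mu'\phi(x,z)+b_0\qquad\text{whenever }y\in\Gamma(x,z).\tag{3.2}$$
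Otherwise there are $z$, $x_j$ and $y_j\in\Gamma(x_j,z)$ violating (3.2) with $b_0=j$. Local boundedness forces $|x_j|\to\infty$. For large $j$ we have $y_j/|x_j|\in\Gamma(\mathbf 1,z)$, so along a subsequence $(x_j,y_j)/|x_j|\to(x,y)$ with $x\in S$. For every fixed $s\ge1$, nonincreasing returns and closedness give $sy\in\Gamma(sx,z)$. Thus $y\in F(x,z)$. Dividing the violated inequality by $|x_j|^p$ and taking limits gives $(L\phi)(x,z)\ge\mu'\phi(x,z)>\mu\phi(x,z)$, which is a contradiction.

The vector $h=\sum_{t\ge0}\mu^{-t}K^t\mathbf 1$ satisfies $h\ge\mathbf 1$ and $Kh\le\mu h$. Hence $\kappa=\phi+b_0h/(\mu'-\mu)$ is a weight, and (3.2) yields
$$\sum_{z'}K(z,z')\,\kappa(y(z'),z')\le\mu'\kappa(x,z)\qquad\text{whenever }y\in\Gamma(x,z).\tag{3.3}$$
Since $\Gamma(x-c,z)\subset\Gamma(x,z)$, this holds for every feasible action. By (3.3), Assumption 1 and the maximum theorem, $T$ maps $\mathsf V$ into itself and is a contraction with modulus $\mu'$.

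Let $v$ be its fixed point. Under any plan, (3.3) gives
$$\mathbb E_0\,\beta_{0,t}|v(x_t,z_t)|\le\|v\|_\kappa\,(\mu')^t\,\kappa(x_0,z_0)\to0.$$
Iterating $v=Tv$ therefore shows that $v$ bounds the value of every plan, with equality for a policy that always selects a maximizer. Thus $v=v^*$, and such a policy is optimal.

*4 implies 1.* The expected utility of any plan over its first $t$ periods is at most $T^t0$, which converges to a finite function.

*1 implies 2.* We assume only that for each $z$ there is some $x\gg0$ with $v^*(x,z)<\infty$. The argument then also proves the assertion about failure.

Let $w$ be the value function for the technology $F$ and the utility $|c|^p$. Because $F\subset\Gamma$, we have $a_1w\le v^*+b\sum_tK^t\mathbf 1$. The function $w$ is increasing and homogeneous of degree $p$, so our assumption gives $\phi_0\le w\le C\phi_0$ for some finite $C$. Consuming a fraction $s\in(0,1)$ of every good and investing the rest shows that
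$$w\ge s^p\phi_0+(1-s)^pLw.$$
Since $\phi_0\ge w/C$, it follows that
$$Lw\le\frac{1-s^p/C}{(1-s)^p}\,w.$$
Because $p<1$, the coefficient is below one for small $s$. Lemma 2.1(2) gives $\lambda<1$. ∎

**Corollary 3.2.** *In Theorem 3.1, suppose that $p$ and $K$ are rational and that the graph of $\Gamma$ is given as a semialgebraic set with rational coefficients. Then an algorithm computes $\lambda$ from these data to any prescribed accuracy. In particular, it decides whether $v^*$ is finite everywhere whenever $\lambda\ne1$.*

*Proof.* For fixed $m$ and rational $r$, the statements $\underline\lambda_m>r$ and $\overline\lambda_m<r$ are first-order sentences about real numbers, so they are decidable [20]. Search for $m$ and rationals $r_1<\underline\lambda_m$ and $r_2>\overline\lambda_m$ with $r_2-r_1$ below the prescribed accuracy. The search terminates by Theorem 2.3. If $\lambda\ne1$, a sufficiently short interval excludes one. ∎

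### 3.3 Discussion

That a growth rate below one yields a contraction is in the spirit of [18, 21]. What Theorems 2.3 and 3.1 add is that the condition is also necessary, that no weight has to be guessed, and that finite matrices detect both $\lambda<1$ and $\lambda>1$. The framework allows endowments, fixed factors, portfolio choice, transaction costs and irreversible investment. These features affect finiteness only through the asymptotic technology.

We do not obtain a rate of convergence in Theorem 2.3, although $\overline\lambda_m-\underline\lambda_m$ bounds the error at each $m$. There are also three substantive restrictions: $\gamma<1$, the requirement that each good be valuable on its own, and $\lambda\ne1$ in Corollary 3.2. The next section shows that none of them can simply be dropped.

## 4 Limits of verifiable conditions

Call a condition on economies with rational data *verifiable* if some algorithm halts exactly on the economies that satisfy it. Equivalently, these economies form a recursively enumerable set. Any condition that asks for a finite, checkable certificate is verifiable. Statement 3 of Theorem 3.1 is an example.

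We use the following theorem.

**Theorem 4.1** (Rote [19, Theorem 2(b)], with cutpoint $1/2$). *There are rational $6\times6$ stochastic matrices $Q_1,\dots,Q_5$ and a rational probability row vector $\pi$ with the following property. For a rational column vector $f\in[0,1]^6$ and a word $w=j_1\cdots j_k$ with $k\ge0$, put $\alpha_f(w)=\pi Q_{j_1}\cdots Q_{j_k}f$. Then membership in*
$$U=\{f:\alpha_f(w)>1/2\text{ for some word }w\}$$
*is undecidable.*

Listing all words shows that $U$ is recursively enumerable. Hence its complement is not.

### 4.1 Cobb–Douglas economies

Consider a version of the Long–Plosser economy [15] with constant returns and random input shares. Given productivities $A\gg0$ and stochastic $n\times n$ matrices $\Pi_z$, let $y\in\Gamma(k,z)$ if there are inputs $k_{ij}\ge0$ with $\sum_ik_{ij}\le k_j$ for all $j$ and
$$0\le y_i(z')\le A_i\prod_jk_{ij}^{\Pi_z(i,j)}\qquad\text{for all }i,z',$$
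where $0^0=1$. This is a convex constant returns technology. The discount factor $\beta$ is constant, and
$$u(c)=\frac{C(c)^{1-\gamma}}{1-\gamma}$$
for a consumption aggregator $C$. Since $u$ has one sign, lifetime utility is well defined in the extended reals for every $\beta>0$.

**Theorem 4.2.** *There is a probability vector $\nu\in\mathbb R^{11}$ with the following property. Let $0<\epsilon<1$, and suppose that either*

- *$\gamma>1$ and $C(c)=\sum_ic_i$, or*
- *$0<\gamma\ne1$ and $C(c)=\prod_ic_i^{\nu_i}$.*

*Then there are Cobb–Douglas economies $\mathcal E_f$, indexed by rational $f\in[0,1]^6$, with eleven goods and eight equally likely i.i.d. shocks. Their productivities are rational and independent of $f$, their input shares are affine in $f$ with rational coefficients, and the following statements hold at every $(x,z)$ with $x\gg0$.*

1. *If $f\notin U$, then $v^*(x,z)$ is finite for every $\beta\le1/\epsilon$.*
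2. *If $f\in U$, then $|v^*(x,z)|=\infty$ for every $\beta\ge\epsilon$.*

In logarithms, Cobb–Douglas production multiplies the vector of stocks by a stochastic matrix. We therefore describe the input shares as transition probabilities on the set of goods. The construction adapts the amplification device of Gimbert and Oualhadj [11].

The goods form two groups. The first consists of $1,\dots,6$, an idle good $\mathsf i$ and a sink $\mathsf s$. The second consists of an active good $\mathsf a'$, an idle good $\mathsf i'$ and a sink $\mathsf s'$. Let $\nu$ put mass $\pi_i/2$ on each $i\le6$ and mass $1/2$ on $\mathsf a'$.

The shocks are $1,\dots,5$, $\mathsf{end}$, $\mathsf{check}$ and $\mathsf{reset}$. Every row of $\Pi_{\mathsf{reset}}$ equals $\nu$. Under all other shocks the two sinks are absorbing, and the remaining rows are as follows, where $\delta$ denotes a point mass.

| Shock | Row $i\le6$ | Row $\mathsf i$ | Row $\mathsf a'$ | Row $\mathsf i'$ |
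|---|---|---|---|---|
| $j\le5$ | $Q_j(i,\cdot)$ | $\delta_{\mathsf i}$ | $\delta_{\mathsf a'}$ | $\delta_{\mathsf i'}$ |
| $\mathsf{end}$ | $f_i\pi+(1-f_i)\delta_{\mathsf i}$ | $\delta_{\mathsf i}$ | $\frac12\delta_{\mathsf a'}+\frac12\delta_{\mathsf i'}$ | $\delta_{\mathsf i'}$ |
| $\mathsf{check}$ | $\delta_{\mathsf s}$ | $\pi$ | $\delta_{\mathsf s'}$ | $\delta_{\mathsf a'}$ |

Let $r=\mathbf 1_{\{\mathsf s'\}}-\mathbf 1_{\{\mathsf s\}}$. For a word $W$ of shocks, let $\Pi_W$ be the product of the corresponding matrices from left to right, and let $|W|$ be its length.

**Lemma 4.3.** *If $f\notin U$, then $\nu\Pi_Wr\ge0$ for every word $W$. If $f\in U$, then $\nu\Pi_Wr\le-1/4$ for some word $W$.*

*Proof.* Since $\mathsf{reset}$ restores the distribution $\nu$, it suffices to consider words without it. Each group then keeps total mass $1/2$, and the masses of the sinks change only at $\mathsf{check}$. Divide the word, up to its last $\mathsf{check}$, into rounds of the form
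$$w_1\,\mathsf{end}\,w_2\,\mathsf{end}\cdots w_k\,\mathsf{end}\,w'\,\mathsf{check},$$
where $k\ge0$ and $w_1,\dots,w_k,w'$ are words in $1,\dots,5$.

At the start of each round, the unabsorbed mass of the first group is proportional to $\pi$, and that of the second group is at $\mathsf a'$. The round moves the fraction $\prod_j\alpha_f(w_j)$ of the former to $\mathsf s$, and the fraction $2^{-k}$ of the latter to $\mathsf s'$. If $f\notin U$, the first fraction never exceeds the second. Hence $\mathsf s$ never has more mass than $\mathsf s'$.

If $\alpha=\alpha_f(w)>1/2$, repeat the round $(w\,\mathsf{end})^k\,\mathsf{check}$ exactly $N$ times, where $N$ is an integer in $[2\alpha^{-k},3\alpha^{-k}]$. The absorbed fraction of the first group is $1-(1-\alpha^k)^N\ge1-e^{-2}>3/4$. That of the second is at most $N2^{-k}\le3(2\alpha)^{-k}$, which is below $1/4$ for large $k$. Thus $\nu\Pi_Wr\le\frac12(\frac14-\frac34)=-\frac14$. ∎

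*Proof of Theorem 4.2.* Put $A_i=e^{a+\eta r_i}$, where $a$ and $\eta$ are chosen below with $e^a$ and $e^\eta$ rational. By monotonicity and homogeneity, it suffices to consider $x_0=\mathbf 1$. Define $\zeta_0=0$ and $\zeta_{t+1}=r+\Pi_{z_t}\zeta_t$, so that
$$\zeta_t=\sum_{j=0}^{t-1}\Pi_{z_{t-1}}\cdots\Pi_{z_{t-j}}\,r,\tag{4.1}$$
where the term $j=0$ is $r$.

No sector can use more than the entire stock of a good. By induction, every plan therefore satisfies
$$c_t\le x_t\le\exp(at\mathbf 1+\eta\zeta_t),\tag{4.2}$$
with the exponential taken entrywise. The *equal division plan* splits each stock into twelve equal parts, one for each sector and one for consumption. It yields
$$c_t=12^{-t-1}\exp(at\mathbf 1+\eta\zeta_t).\tag{4.3}$$

If $f\notin U$, Lemma 4.3 and (4.1) give
$$\nu\zeta_t\ge0\quad\text{on every history}.\tag{4.4}$$
If $f\in U$, take $W$ from Lemma 4.3. For $t\ge|W|+2$, consider the history
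$$(z_{t-1},z_{t-2},\dots,z_1)=(\mathsf{reset},W,1,\dots,1).$$
Since $\Pi_{\mathsf{reset}}=\mathbf 1\nu$ and $\Pi_1r=r$, each term of (4.1) with $j>|W|$ is at most $-\frac14\mathbf 1$. Each other term is at most $\mathbf 1$. Hence there is a constant $b_W$ such that, for all large $t$,
$$\zeta_t\le(b_W-t/4)\mathbf 1\quad\text{with probability at least }8^{-t}.\tag{4.5}$$

*The case $\gamma>1$.* Both aggregators satisfy $\prod_ic_i^{\nu_i}\le C(c)\le11|c|$. Choose first $a$ and then $\eta>0$ so that
$$(e^a/12)^{\gamma-1}>1/\epsilon,\qquad e^{(\gamma-1)(\eta/4-a)}>8/\epsilon.$$
If $f\notin U$, then (4.3) and (4.4) give $C(c_t)\ge(e^a/12)^t/12$ under equal division. This plan has finite utility for $\beta\le1/\epsilon$, and $v^*\le0$, so $v^*$ is finite. If $f\in U$, then (4.2) and (4.5) show that, for some $b_1>0$ and all large $t$, every plan satisfies
$$\mathbb E_0\,\beta^tC(c_t)^{1-\gamma}\ge b_1\Big(\frac\beta8\,e^{(\gamma-1)(\eta/4-a)}\Big)^t.$$
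For $\beta\ge\epsilon$ the sum diverges, so $v^*=-\infty$.

*The case $\gamma<1$.* Here $C(c)=\prod_ic_i^{\nu_i}$. Choose first $a$ and then $\eta<0$ so that
$$e^{(1-\gamma)a}<\epsilon,\qquad\big(e^{a+|\eta|/4}/12\big)^{1-\gamma}>8/\epsilon.$$
If $f\notin U$, then (4.2) and (4.4) give $C(c_t)\le e^{at}$ for every plan. Thus $v^*$ is finite for $\beta\le1/\epsilon$. If $f\in U$, then (4.3) and (4.5) show that, for some $b_2>0$ and all large $t$, equal division yields $C(c_t)\ge b_2(e^{a+|\eta|/4}/12)^t$ with probability at least $8^{-t}$. Thus $v^*=\infty$ for $\beta\ge\epsilon$. ∎

**Corollary 4.4.** *Fix preferences as in Theorem 4.2, a rational $\beta\in(0,1)$, and $0<\epsilon\le\beta$. Consider any verifiable condition on Cobb–Douglas economies that is sufficient for $v^*$ to be finite at positive stocks. Then the condition fails for infinitely many eleven-good economies whose value is finite at positive stocks and would remain so with discount factor $1/\epsilon$.*

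*Proof.* The set of $f$ for which $\mathcal E_f$ satisfies the condition is recursively enumerable. By sufficiency and Theorem 4.2, it is contained in the complement of $U$. If it omitted only finitely many points of that complement, the complement would be recursively enumerable, contradicting Theorem 4.1. ∎

*Remark.* When $\gamma>1$, finiteness depends on rare histories with very low consumption. In $\mathcal E_f$, finding such a history amounts to solving the problem in Theorem 4.1. Corollary 4.4 does not rule out sharp conditions for narrower classes of technologies, and it says nothing about $\gamma=1$.

### 4.2 The boundary case

**Proposition 4.5.** *Let $\beta=1/2$ and $u(c)=2(\sum_ic_i)^{1/2}$, with six goods and six equally likely i.i.d. shocks. Then Assumption 1 holds, but it is undecidable whether $v^*$ is finite everywhere for a given rational polyhedral convex technology.*

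*Proof.* Assumption 1 holds with $p=1/2$. Write bundles as row vectors. Under shock $j\le5$, allow all outputs $0\le y(z')\le4kQ_j$. Under the sixth shock, $\mathsf{end}$, allow
$$0\le y(z')\le4\min\{k\mathbf 1,\ 2k(\mathbf 1-f)\}\,\pi.$$
This is a polyhedral convex technology with constant returns. The total stock $x\mathbf 1$ grows by a factor of at most $4$ per period, and $\beta4^p=1$.

Suppose that $f\notin U$. Start from $\pi\le\mathbf 1$ and invest everything. The stock at date $t$ is $4^t\pi Q_{j_1}\cdots Q_{j_k}$, where $j_1\cdots j_k$ are the shocks applied since the last $\mathsf{end}$, or since the start if none has occurred. Hence $6^{-1/2}\le M_t\le6^{1/2}$, and $\lambda=1$.

Suppose instead that $\alpha_f(w)>1/2$. From any initial stock, the block $\mathsf{end}\,w\,\mathsf{end}$ multiplies the total stock by at most $2(1-\alpha_f(w))4^{|w|+2}<4^{|w|+2}$. This block follows any initial shock with a fixed positive probability. Thus $\phi(x,z)=(x\mathbf 1)^{1/2}$ satisfies $L^{|w|+3}\phi\le\theta\phi$ for some $\theta<1$, and $\lambda<1$.

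By Theorem 3.1, $v^*$ is finite everywhere if and only if $f\in U$. ∎

## 5 Application: optimal savings

We close by returning to one good. Let $e(z')\ge0$ be non-financial income, and let the gross return $R(z,z',\theta)\ge0$ depend continuously on a portfolio $\theta$ in a nonempty compact set. The technology is
$$\Gamma(k,z)=\{y:\text{for some }\theta,\ 0\le y(z')\le R(z,z',\theta)k+e(z')\text{ for all }z'\}.$$

**Proposition 5.1.** *Under Assumption 1, the value function of this savings problem is finite everywhere if and only if, for every portfolio rule $z\mapsto\theta(z)$, the matrix*
$$B_\theta(z,z')=P(z,z')\,\beta(z,z')\,R(z,z',\theta(z))^{1-\gamma}$$
*satisfies $\rho(B_\theta)<1$.*

*Proof.* By compactness, the asymptotic technology is obtained by setting $e=0$. Since $n=1$, the grid has one point and no rounding occurs. Theorem 2.3 gives $\lambda=\sup_\theta\rho(B_\theta)$, and the supremum is attained. Now apply Theorem 3.1. ∎

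*Remark.* With income and no portfolio choice, the sufficient condition in [21, Section 4] uses $\max\{1,R^{1-\gamma}\}$ in place of $R^{1-\gamma}$. For instance, let $\gamma=1/2$ and $\beta=0.95$, and let $R$ be i.i.d. with the equally likely values $1.44$ and $0.64$. The spectral radius in that condition is $1.045$, whereas $\lambda=0.95$, so the problem has a solution.

*Remark.* With portfolio choice, a better weight function need not close the gap, because the Perov coefficient matrix of [21] maximizes over actions separately for each future shock. Take two equally likely i.i.d. shocks, constant $\beta$, $u(c)=c^p/p$, and $\Gamma(k,z)=\{y\ge0:y(1)+y(2)\le Rk\}$ with $R>0$. Equal division is best, so $\lambda=\beta(R/2)^p$.

Any weight function that bounds the reward satisfies $\kappa(x,z)\ge\delta x^p$ for some $\delta>0$. Along any single prescribed sequence of shocks, wealth can grow from $1$ to $R^t$. Hence the Perov matrix $B$ satisfies $(B^t\mathbf 1)(z)\ge\delta(\beta R^p)^t/\kappa(1,z)$, and so $\rho(B)\ge2^p\lambda$ for every such weight. The matrices of Section 2.3 avoid this loss by using one action for each row.
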